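# Unlabeled Formation Control on Grids: Collision Avoidance Is Free, and $k$ Holes Cost a Factor $O(k)$ in Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Yu and LaValle showed that $n$ indistinguishable agents on a connected graph can reach any formation, without collisions and with least total distance, in $n+\ell-1$ steps, where $\ell$ is the largest distance between an initial vertex and a goal vertex. We prove that on a grid without holes, in any dimension and at any agent density, collision avoidance costs neither time nor distance. For every assignment of goals, some collision-free schedule finishes within the longest assigned distance and travels no more than the sum of the assigned distances. Hence $n+\ell-1$ becomes $\ell$, and the whole trade-off between time and distance equals that of the assignment problem. The same holds on every graph with a local exchange property. For a connected grid with $k$ vertices removed and disjoint initial and goal sets, we prove that collisions increase the convergence time by a factor of at most $k+1$, which is best possible. If the total distance must remain exactly optimal, the factor is at most $5k+1$. Neither factor depends on the dimension or on the number of agents.

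## I. INTRODUCTION

This paper asks how much time and distance a group of indistinguishable agents must give up in order to avoid collisions. The agents occupy distinct vertices of a graph, move in parallel along unit edges, and have to fill a given set of goal vertices. If collisions are ignored, this is an assignment problem. Let $L^*$ be the least possible length of the longest trip in an assignment, and let $L^\circ$ be the same minimum over assignments of least total distance. No schedule is faster than $L^*$, and no distance optimal schedule is faster than $L^\circ$. We show that both bounds are attained on every instance on a grid without holes. More generally, for every deadline, the least total distance is the same with and without collision constraints (Theorem 6). This extends to tori, to all finite abelian Cayley graphs, and to a class of nonnegatively curved graphs. On a connected grid with $k$ vertices removed, and for disjoint initial and goal sets, we obtain convergence time $L^*+k(L^*-1)$ (Theorem 11), and a distance optimal schedule with convergence time $L^\circ+5k(L^\circ-1)$ (Theorem 13). The factor $k+1$ in the first bound cannot be improved, and the second bound is tight within a factor of five (Proposition 14).

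Our starting point is the work of Yu and LaValle [1]. They proved the bound $n+\ell-1$, showed that it is tight on two stars joined by a path, and asked for bounds that reflect the structure of the graph and the placement of agents and goals. Grids with holes in arbitrary dimension are their motivating application. The same bound is obtained by another scheduling method in [3]. Optimal schedules can be computed from flows in a time-expanded network [2], and recent work in that direction still uses the horizon $n+|V|-1$ [4]. For rectangles without holes, Demaine et al. [5] obtained convergence time $O(L^*)$ by way of a theorem on labeled agents. Constant factor results for higher dimensions appear in [6], and small constants for random labeled instances in [7]. These results on grids do not preserve the optimal total distance. In experimental work, $L^*$ serves as a collision-agnostic lower bound [8]. We know of no earlier proof that it is exact on grids. In continuous space without obstacles, Turpin, Michael and Kumar [9] showed that minimizing the sum of squared distances gives collision-free straight motions, provided that the agents are sufficiently separated.

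Our main tool comes from additive combinatorics. Plünnecke [10] proved that a layered graph satisfying two commutativity conditions has a minimum separating set inside its first and last layers. We follow the arguments of Ruzsa [11] and Petridis [12], with weights added on the arcs. A closely related theorem of Lehman and Ron [13] gives disjoint monotone paths between matched subsets of two levels of the hypercube; see also [14]. Our contribution to the case without holes is to show that the part of the time-expanded network selected by an optimal dual solution of the assignment problem is commutative. This remains true when the agents travel different distances in different directions, wait, or meet the boundary. Holes destroy commutativity, and they need a separate argument.

Section II states the problem and gives an example. Section III proves the exact result. Section IV treats grids with holes. Section V discusses computation, and Section VI lists open problems.

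## II. MODELING FORMATION CONTROL AND GOAL ASSIGNMENT

### A. Solutions and Assignments

Let $G=(V,E)$ be a finite, connected, simple graph with shortest path distance $\mathrm{dist}$. Write $N(x)$ for the set of neighbors of $x$, and $N(Y)=\bigcup_{y\in Y}N(y)$. The initial set $A$ and the goal set $B$ are subsets of $V$ with $n\ge1$ elements each. They may intersect, except in Section IV.

A *$T$-step walk* is a map $p:\{0,\dots,T\}\to V$ with $\mathrm{dist}(p(t-1),p(t))\le1$ for all $t\geq 1$. Its *length* $\mathrm{len}(p)$ is the number of steps in which it moves. Two walks $p,p'$ are *disjoint* if $p(t)\ne p'(t)$ for every $t$. They collide *head-on* if they traverse one edge in opposite directions in the same step.

**Problem 1 (Formation Control on Graphs [1])** *Given $G,A,B$, find, for some $T$, a set of $n$ pairwise disjoint $T$-step walks from $A$ to $B$ with no head-on collision.*

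Such a set is a *solution* with *convergence time* at most $T$. Its *total distance* is the sum of the lengths of its walks.

An *assignment* is a bijection $\sigma:A\to B$. Its *cost* is $\sum_a\mathrm{dist}(a,\sigma(a))$, and its *bottleneck* is $\max_a\mathrm{dist}(a,\sigma(a))$. We use the following quantities.

- $L^*$ is the least bottleneck of an assignment.
- $D(T)$, for $T\ge L^*$, is the least cost of an assignment with bottleneck at most $T$.
- $D^*$ is the least cost of an assignment.
- $L^\circ$ is the least $T$ with $D(T)=D^*$.

Clearly $L^*\le L^\circ\le\ell:=\max_{a\in A,b\in B}\mathrm{dist}(a,b)$. A solution is *distance optimal* if its total distance is $D^*$.

**Lemma 2** *Let $P$ be a set of $n$ disjoint $T$-step walks from $A$ to $B$. Then $T\ge L^*$, the total length of $P$ is at least $D(T)$, and a solution with convergence time at most $T$ exists. If the total length equals $D(T)$, then $P$ is itself a solution and each of its walks follows a shortest path.*

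PROOF. The endpoints of the walks define an assignment whose bottleneck is at most $T$ and whose cost is at most the total length of $P$. This gives both inequalities. It also shows that every walk follows a shortest path when the total length is $D(T)$.

If two walks collide head-on, let both wait during that step and exchange their remainders. The walks stay disjoint and the total length drops by two. Repeating this gives a solution. No such change is possible when the total length is $D(T)$. □

In [1], an agent must stay at its goal from the first time it gets there. This is automatic for walks that follow shortest paths, so it holds in Theorems 6 and 13. In Theorem 11 we use the usual convention that an agent may pass through its goal before finally stopping there.

A *grid* $\Pi$ is a product of $d$ finite intervals of integers, with two points adjacent when their $\ell_1$ distance $\|x-y\|$ is one. Hypercubes are grids.

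### B. A Motivating Example

On the grid $\{-1,0,1\}^2$, let $A=\{(-1,0),(0,-1)\}$ and $B=\{(1,0),(0,1)\}$. Sending each agent straight ahead is an assignment of least cost and least bottleneck. It cannot be executed in two steps, since both agents need the origin at time one. If the agents exchange goals, each can go around a corner, and both arrive at time two with no extra travel.

With many agents, such a repair may create new collisions. Theorem 6 shows that all collisions can nevertheless be removed together. For example, if half of the vertices of an $m\times m$ grid hold agents, then $n+\ell-1$ has order $m^2$, whereas a distance optimal solution always exists with at most $2m-2$ steps.

## III. SCHEDULING WITHOUT LOSS OF TIME OR DISTANCE

The example uses the fact that two consecutive moves on a grid can be made in either order. The following condition retains what is needed of this fact.

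**Definition 3** *A graph has the* exchange property *if there are edge weights $\mu:E\to\mathbb R_{>0}$ such that, for every ordered pair $(x,v)$ of adjacent vertices and every set $Y\subseteq N(v)$ of vertices at distance two from $x$,*

$$\sum_{y\in Y}\mu(vy)\le\sum_{z\in N(x)\cap N(Y)}\mu(xz).\tag{1}$$

**Proposition 4** *The following graphs have the exchange property:*

1. *all grids;*
2. *Cayley graphs of finite groups whose generating set is closed under inversion and conjugation;*
3. *graphs that admit a symmetric stochastic matrix $K$, with off-diagonal entries positive exactly on the edges, such that for all adjacent $x,v$ the distributions $K(x,\cdot)$ and $K(v,\cdot)$ have a coupling supported on pairs at distance at most one.*

PROOF. For 1), take $\mu\equiv1$ and map $y$ to $z=x+y-v$. The point $z$ is either $v$ or the fourth corner of a unit square containing $x,v,y$, so it lies in the grid. The map is an injection into $N(x)\cap N(Y)$.

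For 2), take $\mu\equiv1$, write $v=xs$ and $y=xst$ with generators $s,t$, and map $y$ to $z=xt$. This map is injective, and $y=z\,(t^{-1}st)$ is adjacent to $z$.

For 3), take $\mu=K$, and let $(z,y)$ be drawn from the coupling. If $y\in Y$, then $\mathrm{dist}(x,y)=2$, which forces $z\in N(x)\cap N(Y)$. Taking probabilities gives (1). □

The condition in 3) is nonnegative sectional curvature in the sense of Ollivier [15], for a symmetric chain. It covers, for example, a grid with all diagonal edges added. There, one step of the chain adds a uniform vector from $\{-1,0,1\}^d$ and clamps each coordinate to its interval, and the coupling uses the same vector at $x$ and at $v$.

We next give the form of Plünnecke's theorem that we need. Let $H$ be a finite directed graph with layers $H_0,\dots,H_T$, in which every arc goes from one layer to the next and has a positive weight. Write $\mu(X,Y)$ for the total weight of the arcs from $X$ to $Y$, and $\mathrm{In}(Y)$ for the set of vertices with an arc into $Y$. Call $H$ *commutative* if

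$$\mu(v,Y)\le\mu(x,\mathrm{In}(Y))\tag{2}$$

for every arc $x\to v$ and every set $Y$ of out-neighbors of $v$, and if the same holds after reversing all arcs.

**Lemma 5 (after [10]–[12])** *Let $H$ be commutative, $A\subseteq H_0$ and $B\subseteq H_T$. If $H$ has $n$ directed paths from $A$ to $B$ with distinct first vertices and distinct last vertices, then it has $n$ vertex-disjoint directed paths from $A$ to $B$.*

PROOF. A *separator* is a vertex set that meets every directed path from $A$ to $B$. Among the separators of least size, choose $S$ with the least sum of layer indices. We show that $S\subseteq H_0\cup H_T$. The given paths then force $|S|\ge n$, and Menger's theorem finishes the proof.

Suppose that $M=S\cap H_j$ is nonempty for some $0<j<T$. Let $X$ consist of the vertices of $H_{j-1}$ that have an arc into $M$ and are reached from $A$ by a path avoiding $S$. Let $Y$ consist of the vertices of $H_{j+1}$ that have an arc from $M$ and reach $B$ by a path avoiding $S$. Since $S$ is a separator, every two-arc path from $X$ to $Y$ has its middle vertex in $M$.

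For $Z\subseteq M$, the set $(S\setminus Z)\cup(\mathrm{In}(Z)\cap X)$ is a separator. Indeed, a path from $A$ to $B$ that avoids $S\setminus Z$ enters $Z$ from a vertex of $X$. Hence $|\mathrm{In}(Z)\cap X|\ge|Z|$. By Hall's theorem, there is an injection $f:M\to X$ with $f(v)\to v$ for all $v\in M$. Symmetrically, there is an injection $g:M\to Y$ with $v\to g(v)$.

Apply (2) to the arc $f(v)\to v$ and the out-neighbors of $v$ in $Y$. This gives $\mu(v,Y)\le\mu(f(v),M)$. The reversed condition gives $\mu(X,v)\le\mu(M,g(v))$. Summing over $v\in M$,

$$\mu(X,M)\le\mu(M,g(M))\le\mu(M,Y)\le\mu(f(M),M).$$

Every vertex of $X$ has an arc of positive weight into $M$, so $X=f(M)$. Thus $(S\setminus M)\cup X$ is a separator of the same size with a smaller sum of layer indices, a contradiction. □

**Theorem 6** *Let $G$ have the exchange property, and let $A,B\subseteq V$ have $n$ elements each. For every integer $T\ge L^*$, Problem 1 has a solution with convergence time at most $T$ and total distance exactly $D(T)$. Each agent in it follows a shortest path.*

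PROOF. Let $\sigma$ attain $D(T)$. By linear programming duality for the assignment problem [16], there are functions $\alpha:A\to\mathbb R$ and $\beta:B\to\mathbb R$ such that

$$\beta(b)-\alpha(a)\le\mathrm{dist}(a,b)\quad\text{whenever }\mathrm{dist}(a,b)\le T,$$

with equality when $b=\sigma(a)$. In particular, $\sum_B\beta-\sum_A\alpha=D(T)$.

For $0\le t\le T$, let the layer $H_t$ be a copy of the set of vertices within distance $t$ of $A$. On this layer define

$$\varphi_t(v)=\min\{\alpha(a)+\mathrm{dist}(a,v):a\in A,\ \mathrm{dist}(a,v)\le t\}.$$

Then $\varphi_0=\alpha$ on $A$ and $\varphi_T=\beta$ on $B$. If $x\in H_{t-1}$ and $\mathrm{dist}(x,v)\le1$, then $v\in H_t$ and

$$\varphi_t(v)-\varphi_{t-1}(x)\le\mathrm{dist}(x,v).\tag{3}$$

Put the arc $x\to v$ in $H$ when equality holds in (3). Give it weight $\mu(xv)$ if $x\ne v$, and weight $1$ if $x=v$.

Summing (3) shows that a $T$-step walk from $a\in A$ to $b\in B$ is a path of $H$ exactly when its length is $\beta(b)-\alpha(a)$. In particular, shortest paths from each $a$ to $\sigma(a)$, padded with waits, are paths of $H$ with distinct first vertices and distinct last vertices.

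We claim that $H$ is commutative. Let $x\to v\to y$ be a path of $H$, and let $z$ be a vertex of $G$ within distance one of both $x$ and $y$. Adding two instances of (3) gives

$$\mathrm{dist}(x,z)+\mathrm{dist}(z,y)\ge\mathrm{dist}(x,v)+\mathrm{dist}(v,y),\tag{4}$$

and if equality holds, then $x\to z\to y$ is also a path of $H$. Now fix an arc $x\to v$ and a set $Y$ of out-neighbors of $v$.

Suppose that $x=v$. For each $y\in Y$, the choice $z=y$ gives equality in (4), and the arc $x\to z$ has the same weight as $v\to y$. This proves (2).

Suppose that $x\ne v$. Every $y\in Y\setminus\{v\}$ is at distance two from $x$, since otherwise $z=x$ would violate (4). So every $z\in N(x)\cap N(Y\setminus\{v\})$ is the middle vertex of a path of $H$ from $x$ to $Y$. By (1), the arcs from $x$ to these vertices weigh at least as much as the arcs from $v$ to $Y\setminus\{v\}$. If $v\in Y$, the waiting arc $v\to v$ adds $1$ to the left side of (2). In that case $x\to x\to v$ is a path of $H$, and the waiting arc $x\to x$ adds $1$ to the right side. This proves (2).

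Statement (4) and its equality case are symmetric in $x$ and $y$, so the same argument applies with all arcs reversed. This proves the claim.

Lemma 5 now gives $n$ disjoint $T$-step walks from $A$ to $B$ that are paths of $H$. Their total length is $\sum_B\beta-\sum_A\alpha=D(T)$, and Lemma 2 completes the proof. □

Together with the lower bounds in Lemma 2, this determines all optimal values.

**Corollary 7** *On a graph with the exchange property, a solution with convergence time at most $T$ and total distance at most $D$ exists if and only if some assignment has bottleneck at most $T$ and cost at most $D$. The least convergence time is $L^*$. The least convergence time of a distance optimal solution is $L^\circ\le\ell$.*

Time and distance may still conflict on a grid, as they do in [1, Proposition 9]. For $A=\{(0,0),(3,2)\}$ and $B=\{(2,2),(5,0)\}$, we have $D(4)=8$ and $D(5)=6$. Corollary 7 shows that every such conflict comes from the assignment problem alone.

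## IV. SCHEDULING ON GRIDS WITH HOLES

In this section, $G$ is a connected graph obtained from a grid $\Pi$ by deleting $k$ vertices. Each deleted vertex is called a *hole*. As in [1], we assume $A\cap B=\emptyset$. The distance $\mathrm{dist}$ and the quantities $L^*,L^\circ,D^*$ refer to $G$, while $\|x-y\|$ is the distance in $\Pi$.

We first show that an impossible deadline is certified by a weighted barrier that many agents must cross. We then use Theorem 6 on the full grid to show that no such barrier exists.

### A. Barriers

Let $\Gamma$ be a directed graph on $V$ whose arcs are oriented edges of $G$. A *$\Gamma$-walk* is a walk all of whose moves follow arcs of $\Gamma$. For a function $w$ on $V$ and a path $q$, let $w(q)$ be the sum of $w$ over the vertices of $q$. The next two lemmas adapt the cuts over time of Ford and Fulkerson [17] to agents that occupy their vertices while waiting.

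**Lemma 8** *Suppose that there are no $n$ disjoint $T$-step $\Gamma$-walks from $A$ to $B$. Then there are sets $A'\subseteq A$ and $B'\subseteq B$, and a function $w:V\to\mathbb Z_{\ge0}$ vanishing on $A'\cup B'$, such that*

$$W:=\sum_{v}w(v)<|A'|+|B'|-n,\tag{5}$$

*and every directed path $q$ of $\Gamma$ from $A'$ to $B'$ satisfies*

$$w(q)\ge T+1-\mathrm{len}(q).\tag{6}$$

PROOF. By Menger's theorem, there is a set $S\subseteq V\times\{0,\dots,T\}$ with $|S|<n$ such that every $T$-step $\Gamma$-walk $p$ from $A$ to $B$ has $(p(t),t)\in S$ for some $t$. Let $R_t$ be the set of endpoints of $t$-step $\Gamma$-walks from $A$ that avoid $S$. Let $R_t^+$ consist of $R_t$ and its out-neighbors. Then $R_T\cap B=\emptyset$. Since agents may wait, we also have:

$(*)$ If $v\in R_t^+$ and $v\notin R_{t'}$ for some $t'>t$, then $(v,\tau)\in S$ for some $\tau$ with $t<\tau\le t'$.

Let $\gamma(v)$ be the number of times $t\in\{0,\dots,T-1\}$ with $v\in R_t^+\setminus R_t$. Let $s(v)$ be the number of elements of $S$ with first coordinate $v$. Define

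$$A'=\{a\in A:s(a)=0\},\quad B'=\{b\in B:\gamma(b)=0\},\quad w(v)=\max\{\gamma(v)-1,0\}.$$

Each vertex of $A'$ lies in every $R_t$. Each vertex of $B'$ lies in no $R_t$, by induction on $t$, because $R_0\subseteq A$ and $R_{t+1}\subseteq R_t^+$. Both $\gamma$ and $w$ vanish on $A'\cup B'$.

We claim that $s(v)\ge w(v)$ for all $v$, and that $s(v)\ge w(v)+1$ if $v\in(A\setminus A')\cup(B\setminus B')$. This follows from the definitions when $\gamma(v)=0$. Otherwise, let $t_1<\dots<t_\gamma$ be the times counted by $\gamma(v)$. By $(*)$, each of the $\gamma-1$ intervals $(t_i,t_{i+1}]$ contains a time $\tau$ with $(v,\tau)\in S$. If $v\in A$, there is another such time $\tau\le t_1$, because $v\notin R_{t_1}$. If $v\in B$, there is another such time $\tau>t_\gamma$, because $v\notin R_T$. This proves the claim. Since $A\cap B=\emptyset$, summing over $v$ gives

$$n>|S|\ge W+(n-|A'|)+(n-|B'|),$$

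which is (5).

Let $q$ be a directed path from $A'$ to $B'$. For each $t<T$, the first vertex of $q$ outside $R_t$ belongs to $R_t^+\setminus R_t$. So the values of $\gamma$ on the $\mathrm{len}(q)-1$ interior vertices of $q$ sum to at least $T$. Since $w\ge\gamma-1$, this gives (6). □

We call $(A',B',w)$ a *barrier* for $T$. Its weight can be bounded from below by short disjoint walks that cross it.

**Lemma 9** *Let $(A',B',w)$ be a barrier for $T$, and let $2\le L\le T$. Suppose that $\Gamma$ has a directed path of length at most $L$ from $A'$ to $B'$. Let $F$ be the largest number of disjoint $L$-step $\Gamma$-walks from $A'$ to $B'$. Then*

$$(L-1)\,W\ge(T+1-L)\,F,\tag{7}$$

$$W\ge F+T-L.\tag{8}$$

PROOF. Fix $F$ such walks. Each walk $p$ contains a directed path from $A'$ to $B'$ of length at most $L$. Since $w$ vanishes at its ends, (6) gives $\sum_{t=1}^{L-1}w(p(t))\ge T+1-L$. At each time, the walks occupy vertices of total weight at most $W$. This proves (7).

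For (8), let $\lambda(v)$ be the least value of $\mathrm{len}(q)+w(q)$ over directed paths $q$ from $A'$ to $v$. We disregard vertices that no such path reaches. Then $\lambda=0$ on $A'$, $\lambda>T$ on $B'$, and $\lambda(v)\le\lambda(x)+1+w(v)$ for every arc $x\to v$.

A *token* is a pair $(v,\theta)$ with $\theta$ an integer and $\lambda(v)-w(v)\le\theta<\lambda(v)$. There are at most $W$ tokens. If $x\to v$ is an arc and $\lambda(x)<\theta<\lambda(v)$, then $(v,\theta)$ is a token.

Let $v_0,\dots,v_r$ be a directed path from $A'$ to $B'$ with $r\le L$. Choose a set $\Theta$ of integers $0=\theta_0<\dots<\theta_L\le T$ that contains each of $\lambda(v_0),\dots,\lambda(v_{r-1})$ not exceeding $T$. For $\theta\in\{0,\dots,T\}\setminus\Theta$, the first $v_i$ with $\lambda(v_i)>\theta$ has $\lambda(v_{i-1})<\theta$, so $(v_i,\theta)$ is a token. This gives $T-L$ tokens whose second coordinate is outside $\Theta$.

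For each of the $F$ walks $p$, let $t$ be the first time with $\lambda(p(t))>\theta_t$. This time exists and is positive. We have $\lambda(p(t-1))\le\theta_{t-1}<\theta_t$, so $(p(t),\theta_t)$ is a token. Disjoint walks give different tokens, because $\theta_t$ determines $t$. This gives $F$ more tokens. □

### B. Time Optimal Solutions

Fix an assignment $\sigma$ with bottleneck $L\ge2$. A walk in $\Pi$ is *clean* if it visits no hole.

**Lemma 10** *For every nonempty $J\subseteq A$, there are $|J|$ disjoint $L$-step walks in $\Pi$ from $J$ to $\sigma(J)$, each following a shortest path of $\Pi$, with total length at most $\sum_{a\in J}\mathrm{dist}(a,\sigma(a))$. Each hole is visited by at most $L-1$ of them. In particular, all but at most $k(L-1)$ of them are clean.*

PROOF. Since $\|a-\sigma(a)\|\le\mathrm{dist}(a,\sigma(a))\le L$, Theorem 6 applied to $\Pi$ gives the walks. A hole can be occupied only at the times $1,\dots,L-1$, and by only one walk at a time. □

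Given a barrier, put $I=\{a\in A':\sigma(a)\in B'\}$. By (5),

$$|I|\ge|A'|+|B'|-n>W.\tag{9}$$

For each $a\in I$, fix a shortest path $q_a$ of $G$ from $a$ to $\sigma(a)$. In both applications below, the paths $q_a$ are directed paths of $\Gamma$. Since $I$ is nonempty, Lemma 9 will then apply.

**Theorem 11** *Let $G$ be a connected grid of any dimension with $k$ vertices removed, and let $A\cap B=\emptyset$. Then Problem 1 has a solution with convergence time at most*

$$L^*+k(L^*-1).$$

*If every vertex has at most $\kappa$ holes within $\ell_1$ distance $2L^*$, there is also a solution with convergence time at most $(\kappa+2)L^*$.*

PROOF. Let $\sigma$ have bottleneck $L=L^*$. If $L=1$, then $\sigma$ can be executed in one step, so assume $L\ge2$. Let $\Gamma$ contain both orientations of every edge of $G$. By Lemmas 2 and 8, it suffices to rule out a barrier.

Suppose that there is a barrier for $T=L+k(L-1)$. Lemma 10 with $J=I$ gives $F\ge|I|-k(L-1)$. By (8), $W\ge|I|$, which contradicts (9).

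Now suppose that there is a barrier for $T=(\kappa+2)(L-1)$. Put $c=T+1-L=(\kappa+1)(L-1)$, and again take the walks of Lemma 10 with $J=I$. By (7), at most $W/(\kappa+1)$ of them are clean.

Let $O'$ be the set of holes that these walks visit. Each $o\in O'$ is within $\ell_1$ distance $L$ of some $a\in I$. The path $q_a$ then lies within $\ell_1$ distance $2L$ of $o$, and $w(q_a)\ge c$ by (6). Summing over $O'$ counts each vertex at most $\kappa$ times, so $c\,|O'|\le\kappa W$. The number of walks that are not clean is therefore at most $(L-1)|O'|\le\kappa W/(\kappa+1)$. Thus $|I|\le W$, which again contradicts (9). □

### C. Distance Optimal Solutions

Keeping the total distance optimal is harder. The walks of Lemma 10 may save distance by passing through holes and spend the savings on clean walks, which are then too long to be used. The next lemma limits the savings, independently of the dimension. Its use of the cycle space is in the spirit of [18].

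**Lemma 12** *For all vertices $x,y$ of $G$, $\ \mathrm{dist}(x,y)\le\|x-y\|+24k$.*

PROOF. We may assume that $x\neq y$ and that each of the $d$ coordinates takes at least two values on $\Pi$. Since the grid is bipartite,

$$e(v)=\tfrac12\big(\mathrm{dist}(x,v)-\|x-v\|\big)$$

is an integer. It changes by at most one along an edge of $G$, and it does not increase along a step that increases $\|x-v\|$. We must show that $e(y)\le12k$.

Fix $j\in\{1,\dots,e(y)\}$. We first find a vertex $z$ of $G$ that is adjacent to a hole and has $e(z)\in\{j-1,j\}$. Define $\eta$ on the oriented edges of $\Pi$ as follows. It is $1$ on an edge of $G$ along which $e$ goes from $j-1$ to $j$, it is $-1$ on the reverse of such an edge, and it is $0$ elsewhere. On edges of $G$, $\eta$ is the increment of the indicator function of $\{e\ge j\}$.

Hence $\eta$ sums to $1$ along a path of $G$ from $x$ to $y$. It sums to at most $0$ along a shortest path of $\Pi$ from $x$ to $y$, because each step of that path increases the $\ell_1$ distance from $x$. So $\eta$ has a nonzero sum around a closed walk of $\Pi$. Every closed walk in a grid is an integer combination of oriented unit squares, so $\eta$ has a nonzero sum around some unit square. This square contains a hole $o$, and it contains an edge with $\eta\ne0$. One end of that edge is adjacent to $o$, and we take it as $z$.

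Call an edge of $\Pi$ a *contact* if it joins a hole to a vertex of $G$. There are at most $2dk$ contacts, and $oz$ is one of them. For each of the $d-1$ axes not parallel to $oz$, choose a unit vector $r$ along that axis with $z+r\in\Pi$. Going around the square along $z,\ z+r,\ o+r,\ o$, we meet a first hole. The edge by which we enter it is a contact other than $oz$, and its end in $G$ is within distance two of $z$ in $G$. The squares for different axes share no edge except $oz$.

Counting $oz$, we have found $d$ distinct contacts whose ends in $G$ satisfy $j-3\le e\le j+2$. Each contact is obtained for at most six values of $j$. Therefore $d\cdot e(y)\le6\cdot2dk$. □

**Theorem 13** *Let $G$ be a connected grid of any dimension with $k$ vertices removed, and let $A\cap B=\emptyset$. Then Problem 1 has a distance optimal solution with convergence time at most*

$$L^\circ+5k(L^\circ-1)\le(5k+1)\,\ell.$$

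PROOF. Let $\sigma$ have cost $D^*$ and bottleneck $L=L^\circ$. The case $k=0$ is Corollary 7, and the case $L=1$ is immediate. Assume $k\ge1$ and $h:=L-1\ge1$, and put $T=L+5kh$.

Fix a vertex $v_0$. By duality for uncapacitated minimum cost flow [16],

$$D^*=\max\Big\{\sum_{b\in B}u(b)-\sum_{a\in A}u(a)\ :\ u(v_0)=0,\ \ |u(x)-u(y)|\le1\text{ for all }xy\in E\Big\}.$$

Let $u$ be an optimal extreme point of this polytope. The edges with $|u(x)-u(y)|=1$ form a connected spanning subgraph, since otherwise $u$ could be shifted slightly in both directions on a component that misses $v_0$. Hence $u(v)$ is an integer with the parity of $\|v-v_0\|$.

Let $\Gamma$ consist of the oriented edges $x\to y$ with $u(y)=u(x)+1$. Any $n$ disjoint $\Gamma$-walks from $A$ to $B$ have total length $D^*$. So by Lemmas 2 and 8, it suffices to rule out a barrier for $T$. Suppose that there is one, and define $W,F,I$ and $q_a$ as above. The inequalities $u(\sigma(a))-u(a)\le\mathrm{dist}(a,\sigma(a))$ sum to an equality, so

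$$u(\sigma(a))-u(a)=\mathrm{dist}(a,\sigma(a))\quad\text{for all }a\in A.\tag{10}$$

Thus every $q_a$ is a directed path of $\Gamma$.

For a walk $p$ in $\Pi$ from $a\in A$ to $b\in B$, define its *slack* to be $\mathrm{len}(p)-(u(b)-u(a))$. The slack is an even integer. By Lemma 12, it is at least $\|a-b\|-\mathrm{dist}(a,b)\ge-24k$. A clean walk has nonnegative slack, and its slack is zero exactly when it is a $\Gamma$-walk. We now make three estimates.

*First, most of the agents in $I$ can cross the barrier within $L$ steps.* Take the walks of Lemma 10 with $J=I$. By (10), their slacks have a nonpositive sum. At most $kh$ of them are not clean, and these contribute at least $-24k^2h$. Every clean walk that is not a $\Gamma$-walk contributes at least $2$, so there are at most $12k^2h$ of those. Hence

$$|I|-F\le kh+12k^2h\le13k^2h.\tag{11}$$

*Second, $F$ is large.* By (6), $w(q_a)>5kh$ for each $a\in I$. With (9), this gives

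$$\sum_v w(v)\,\big|\{a\in I:v\in q_a\}\big|=\sum_{a\in I}w(q_a)>5khW.$$

So for some vertex $v$, the set $J=\{a\in I:v\in q_a\}$ has more than $5kh$ elements. Every $a\in J$ is joined to every $b\in\sigma(J)$ by a directed path of $\Gamma$ through $v$. Therefore $\|a-b\|\le u(b)-u(a)$ for all such pairs. The walks of Lemma 10 for this set $J$ follow shortest paths of $\Pi$, so each has slack at most zero. Every clean one among them is then a $\Gamma$-walk, and

$$F\ge|J|-kh>4kh.\tag{12}$$

*Third, $F$ is a small fraction of $|I|$.* By (9) and (7),

$$|I|>W\ge5kF.\tag{13}$$

From (12) and (13), we get $|I|-F>(5k-1)\cdot4kh\ge16k^2h$. This contradicts (11). □

The linear dependence on $k$ is necessary in both theorems, already in the plane.

**Proposition 14** *For every $k\ge0$ and $L\ge k+2$, there is an instance on a connected planar grid with $k$ vertices removed such that $A\cap B=\emptyset$, $L^*=L^\circ=L$, and every solution takes at least $(k+1)L-k(k+2)$ steps.*

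PROOF. Put $M=L-k-1$. From $\{-M,\dots,M\}\times\{0,\dots,k\}$, remove $(0,1),\dots,(0,k)$. Let $A$ consist of all vertices with negative first coordinate, and $B$ of all vertices with positive first coordinate.

Every path from $A$ to $B$ passes through the origin, so all assignments have the same cost. In the assignment $(x,y)\mapsto(x+M+1,\,k-y)$, every distance equals $L$. Hence $L^*=L^\circ=L$.

In a $T$-step solution, the $(k+1)M$ agents visit the origin at distinct times among $1,\dots,T-1$. So $T\ge(k+1)M+1=(k+1)L-k(k+2)$. □

Let $L$ grow. For grids with $k$ holes, the supremum of the ratio between the optimal convergence time and $L^*$ is then exactly $k+1$. The corresponding supremum for distance optimal solutions and $L^\circ$ lies between $k+1$ and $5k+1$.

## V. COMPUTATIONAL COMPLEXITY

On a $d$-dimensional grid without holes, Corollary 7 gives the optimal values without planning any path. The distance matrix takes $O(n^2d)$ operations. Each value $D(T)$ takes $O(n^3)$ operations by the Hungarian method [16], and binary search over the matrix entries finds $L^*$ and $L^\circ$ with $O(\log n)$ such computations.

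Theorem 6 also shows that looking one step ahead is enough to plan optimally, because the assignment problem gives the exact remaining cost. For a current formation $C$ and $s\ge1$ remaining steps, let $\mathcal N(C,s)$ be the following network with three layers.

- The first layer is $C$, with unit supplies.
- The second layer consists of the vertices within distance one of $C$, each with capacity one.
- The third layer is $B$, with unit demands.

There is an arc from $x$ in the first layer to $z$ in the second when $\mathrm{dist}(x,z)\le1$, and from $z$ to $b$ in the third when $\mathrm{dist}(z,b)\le s-1$. The cost of an arc is the distance between its ends.

**Algorithm 1** PLANWITHONESTEPLOOKAHEAD

**Input:** a graph $G$ with the exchange property, sets $A,B$, and a deadline $T\ge L^*$

**Output:** a $T$-step solution with total distance $D(T)$

1. $C\leftarrow A$
2. **for** $s=T$ down to $1$ **do**
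3. &emsp;find an integral minimum cost flow in $\mathcal N(C,s)$
4. &emsp;move each agent along the first arc of its unit of flow, and update $C$
5. **end for**
6. **return** the walks of the agents

**Proposition 15** *Algorithm 1 is correct. On a $d$-dimensional grid without holes, it uses $O(Tn^2d(n+d))$ arithmetic operations, whatever the number of vertices of the grid.*

PROOF. Write $D_C(s)$ for the value of $D(s)$ with initial set $C$, and suppose that it is defined. By Theorem 6, which allows $C$ to meet $B$, the network has a feasible flow of cost $D_C(s)$. If a minimum cost flow moves $j$ agents and leads to the formation $C'$, its second arcs show that $D_{C'}(s-1)$ is defined and is at most $D_C(s)-j$. By induction, the algorithm ends at $B$ with disjoint walks of total length at most $D(T)$. By Lemma 2, these form a solution of total distance $D(T)$.

On a grid, each network has $O(nd)$ vertices and $O(n^2d)$ arcs, and is built with $O(n^2d^2)$ operations. The flow is found by $n$ shortest path computations, each using $O(n^2d+nd\log(nd))$ operations. □

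For comparison, the time optimal algorithm of [2] for general graphs runs in time $O(n|V||E|\log|V|)$, and $|V|$ can be exponential in $d$. On grids with holes, the solutions of Theorems 11 and 13 are found by one minimum cost flow computation in the time-expanded network of [2], with the horizon given by the respective theorem.

## VI. CONCLUSION AND OPEN PROBLEMS

On grids without holes, and on all graphs with the exchange property, the time and distance that indistinguishable agents can achieve are exactly those of the assignment problem. Removing $k$ vertices from a grid, while keeping it connected, costs a factor of $k+1$ in time in the worst case. Insisting on optimal distance as well costs a factor of at most $5k+1$ relative to $L^\circ$. Both statements about holes assume disjoint initial and goal sets.

We leave three questions open. First, can $5k$ be replaced by $k$ in Theorem 13? Second, does Theorem 13 have a local version, in which only nearby holes are counted, as in Theorem 11? Third, which graphs satisfy the conclusion of Theorem 6? We have shown only that the exchange property is sufficient.
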